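# The NPMLE for Mixtures of Regressions Loses and Regains Consistency as the Noise Decreases

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a mixture of linear regressions, a smaller known noise level makes the data more informative. We ask whether it can nevertheless make the nonparametric maximum likelihood estimator (NPMLE) of the mixing distribution inconsistent. Suppose the regression coefficients have a compactly supported Lipschitz density and the noise level $\sigma_n$ tends to zero. The NPMLE is consistent when $\sigma_n\gg(\log n)/n$. We prove that it is inconsistent for every such density when $\sigma_n\sim c(\log n)/n$, whatever the value of $c>0$. Below this level it is consistent again, for every such density, down to $\sigma_n=n^{-1}\exp\{-o(\sqrt{\log n})\}$. This holds even when the fitted conditional densities are asymptotically singular to the true ones. The explanation is a second-order term in the log-likelihood that forces the fitted coefficients to be independent of the regressors. The power $1/2$ of $\log n$ cannot be increased.

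**Keywords:** chance alignments, consistency, mixture of regressions, nonparametric maximum likelihood estimator (NPMLE), phase transition

## 1 Introduction

### 1.1 Mixture of regressions with small noise

We observe independent copies $z_i=(x_i,y_i)$, $i=1,\dots,n$, of a pair satisfying

$$y=x^\top\beta+\sigma Z,\qquad x\sim\mu,\quad \beta\sim G^*,\quad Z\sim N(0,1)\ \text{ independent}. \tag{1.1}$$

The noise level $\sigma$ is known, and $G^*$ is an unknown probability measure on the ball $K=\{\beta\in\mathbb R^p:\|\beta\|\le R\}$. With $\phi$ the standard normal density, an NPMLE is any maximizer $\hat G$, over probability measures on $K$, of

$$L(G)=\frac1n\sum_{i=1}^n\log f^G(z_i),\qquad f^G(z)=f^G_x(y)=\int\frac1\sigma\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,\mathrm dG(\beta). \tag{1.2}$$

Jiang and Guntuboyina (2021) proved Hellinger error bounds for $f^{\hat G}$ and deduced that $\hat G$ is weakly consistent when $\sigma$ is fixed.

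We let $\sigma=\sigma_n\to0$. This describes populations in which differences between individuals are much larger than the measurement error. In the location model ($p=1$, $x=1$) the limit is harmless: $\hat G$ approaches the empirical distribution of the responses, however fast $\sigma_n$ decreases. In a regression, an observation only places its coefficient near a hyperplane. Unrelated observations can then line up by chance, and the likelihood rewards an atom that passes through all of them. We study what these chance alignments do to $\hat G$.

### 1.2 Related work

The closest work is Jiang and Guntuboyina (2021). Their squared Hellinger bound contains the term $\sigma^{-p}/n$, so it gives no information once $\sigma_n\lesssim n^{-1/p}$. The classical consistency theory for mixtures (Kiefer and Wolfowitz, 1956; van de Geer, 1993) treats a fixed kernel. So do recent results on Gaussian location mixtures (Han et al., 2026; Wang and Li, 2026) and on mixtures of logistic regressions (Li et al., 2026). Inconsistent nonparametric likelihood estimators are known in other models; see, for example, Maathuis and Wellner (2005) and Ritov (2024).

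At $\sigma=0$, (1.1) is the random coefficient model, for which Beran and Millar (1994) gave a consistent minimum distance estimator. Feuerverger and Vardi (2000) connected this model to emission tomography, where the sparsity of likelihood maximizers was analyzed by Pouchol and Verdier (2019). Dunker et al. (2021) note that direct likelihood maximization overfits in the random coefficient model, and they add a penalty. We know of no earlier result on whether the overfitted, unpenalized estimator recovers $G^*$.

Several of our tools come from other problems. Chance alignments of random points were studied by Kendall and Kendall (1980) and Arias-Castro et al. (2005). Our upper bounds start from the variational view of the mixture likelihood that underlies the EM algorithm (Neal and Hinton, 1998). Our lower bounds use truncated second moments of likelihood ratios, as in detection theory (e.g., Butucea and Ingster, 2013). One step is a dilation identity in the manner of Pohozaev (1965).

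### 1.3 Main results

We work under the following assumption throughout.

**Assumption 1.1.** *The dimension $p\ge2$ is fixed, and $x=(1,t)$, where $t\in\mathbb R^{p-1}$ has a bounded density with compact support. The measure $G^*$ has a density $g$ that is Lipschitz on $\mathbb R^p$ and vanishes outside $K$. Neither $\mu$ nor $G^*$ depends on $n$, and $\sigma=\sigma_n\to0$.*

As the noise decreases, the NPMLE passes through four regimes.

| Noise level | Behavior of $\hat G$ | Theorem |
|---|---|---|
| $\sigma_n\gg(\log n)/n$ | consistent for every $g$ | 2.1 |
| $\sigma_n\sim c(\log n)/n$, $\ 0<c<\infty$ | inconsistent for every $g$ | 2.2 |
| $n^{-1}e^{-o(\sqrt{\log n})}\le\sigma_n\ll(\log n)/n$ | consistent for every $g$ | 3.1 |
| $\sigma_n=n^{-1}e^{-(\log n)^\alpha}$, $\ 1/2<\alpha<1$ | inconsistent for some smooth $g$ | 3.2 |

For example, the NPMLE is consistent at $\sigma_n=(\log n)^2/n$ and at $\sigma_n=1/n$, but not at $\sigma_n=(\log n)/n$. The boundaries do not depend on $p$. The first row follows from a standard type of argument, and the other three are the contribution of this paper.

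The model is correctly specified in every row, and consistent estimation is always possible. Indeed, one can add Gaussian noise to the responses to raise the noise level to $\max(\sigma_n,n^{-1/2})$ and then apply Theorem 2.1. The pattern resembles double descent (Belkin et al., 2019), in that moderate overfitting is harmful and much stronger overfitting is not.

### 1.4 Notation and organization

Write
$$d=p-1,\qquad \ell=\log n,\qquad \lambda=n\sigma,\qquad \hat L=L(\hat G).$$
Let $\mathcal X$ be the support of $\mu$ and let $\mathrm dz=\mathrm d\mu(x)\,\mathrm dy$. The Radon transform of a function $\omega$ on $\mathbb R^p$ is
$$\mathcal R\omega(z)=\int_{\mathbb R^d}\omega(y-t^\top b,\,b)\,\mathrm db.$$
The data have law $P_\sigma$, with density $f_\sigma=f^{G^*}$ with respect to $\mathrm dz$. The noiseless law $P_0$ has density $f_0=\mathcal Rg$. We write $Qh=\int h\,\mathrm dQ$, denote the empirical measure by $\mathbb P_n$, and put $L^*=P_0\log f_0$.

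Let $\mathfrak d$ be the 1-Wasserstein distance, which metrizes weak convergence on $K$. Consistency means $\mathfrak d(\hat G,G^*)\to0$ in probability. All results hold for every choice of the maximizer $\hat G$. We abbreviate "with probability tending to one" to w.h.p. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

Section 2 treats noise levels down to the critical order $(\log n)/n$, and Section 3 treats smaller ones. Section 4 lists what remains open. The proofs are in the appendices.

## 2 Loss of consistency

### 2.1 Above the critical noise level

A regression hyperplane has of order $\lambda$ observations within distance $\sigma$. When $\lambda\gg\log n$, these counts concentrate uniformly over hyperplanes. Passing from single components to their convex hull, as in van de Geer (1993) and Rakhlin et al. (2005), gives the following.

**Theorem 2.1.** *If $n\sigma_n/\log n\to\infty$, then $\hat G$ is consistent and $\hat L\to L^*$ in probability.*

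### 2.2 At the critical noise level

**Theorem 2.2 (Inconsistency for every density).** *Suppose $n\sigma_n/\log n$ converges to a limit in $(0,\infty)$. Then there is $\delta_0>0$ such that*
$$\mathbb P\{\mathfrak d(\hat G,G^*)\ge\delta_0\}\to1.$$

The idea is as follows. Up to logarithmic factors, there are $n^p$ distinguishable hyperplanes, and $n$ of them are needed to cover the sample. The NPMLE can therefore be built from hyperplanes whose neighborhoods show a fluctuation of probability $n^{-d}$. When $\lambda\asymp\log n$, such a fluctuation multiplies the number of nearby points by a constant, and the constant is larger where the data are sparse.

The proof turns this into a deterministic variational problem. For $G^*$ to solve it, the average of a certain decreasing function of $f_0$ along a hyperplane would have to be locally constant in the hyperplane. A dilation identity shows that no density in Assumption 1.1 has this property.

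## 3 Recovery of consistency

### 3.1 Below the critical noise level

**Theorem 3.1 (Consistency despite overfitting).** *Suppose $n\sigma_n/\log n\to0$ and $\sigma_n\ge n^{-1}\exp\{-o(\sqrt{\log n})\}$. Then $\hat G$ is consistent. Moreover, if $u=u_n\to\infty$ is defined by*
$$n\sigma_n\,e^{u}\sqrt{2\pi u}=(p-1)\log n, \tag{3.1}$$
*then*
$$\hat L=u-\frac12\log u+\frac{1+L^*+o_P(1)}{u}. \tag{3.2}$$

Thus $\hat L$ diverges while $L(G^*)$ stays bounded, and the leading terms of $\hat L$ carry no information about $G^*$. The next result shows that Theorem 3.1 cannot be proved by way of Hellinger accuracy. Recall that an NPMLE with at most $n$ atoms always exists (Lindsay, 1983), and that the squared Hellinger distance $\mathfrak H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ is at most $2$.

**Proposition 3.1.** *If $\hat G$ has at most $n$ atoms, then $\mathfrak H^2(f_x^{\hat G},f_x^{G^*})\ge2-C\sqrt{n\sigma_n}$ for every $x\in\mathcal X$.*

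At $\sigma_n=1/(n\log n)$, for instance, the prediction error tends to its largest possible value at every regressor, and yet $\hat G\to G^*$.

Here is a heuristic account of Theorem 3.1. The atoms of $\hat G$ pass through chance alignments of about $k=d\ell/u$ observations each. Assigning observations to atoms gives a joint law of $(x,\beta)$ under which $(x,x^\top\beta)$ has approximately the law $P_0$. To leading order, all such joint laws fit equally well. However, alignments whose regressors resemble a sample from $\mu$ are more numerous than the others, so slightly longer ones can be found. The resulting loss of log-likelihood for a joint law is $1/u$ times the mutual information between $x$ and $\beta$. Maximization therefore makes $x$ and $\beta$ independent, and $\mu\otimes G^*$ is the only independent law compatible with $P_0$.

Applying Theorems 2.1, 2.2 and 3.1 along subsequences gives an exact criterion.

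**Corollary 3.1.** *Suppose $\sigma_n\ge n^{-1}\exp\{-o(\sqrt{\log n})\}$. Then $\hat G$ is consistent if and only if $n\sigma_n/\log n$ has no limit point in $(0,\infty)$.*

### 3.2 A second loss of consistency

The mechanism above changes the length of an alignment by about $k/u\asymp\ell/u^2$ observations. Once $u\gg\sqrt\ell$, this is less than one observation. The next theorem shows that consistency can then fail.

**Theorem 3.2.** *For every $\mu$ and $R$ there are a $C^\infty$ density $g$ satisfying Assumption 1.1 and a number $\delta_0>0$ with the following property. If $1/2<\alpha<1$ and $\sigma_n=n^{-1}\exp\{-(\log n)^\alpha\}$, then*
$$\limsup_{n\to\infty}\mathbb P\{\mathfrak d(\hat G,G^*)\ge\delta_0\}=1.$$

In the example, a small subpopulation has hyperplanes that cross those of the majority. The NPMLE overestimates the size of that subpopulation.

## 4 Conclusions

Consistency of the NPMLE for mixtures of regressions is not monotone in the noise level, and it can hold when the fitted densities have the worst possible Hellinger error. Corollary 3.1 settles the question down to $n^{-1}\exp\{-o(\sqrt{\log n})\}$.

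Below that range our result is weaker. Theorem 3.2 concerns one density and a subsequence of sample sizes, and it does not cover $\alpha=1/2$ or noise levels polynomially smaller than $1/n$. We have not identified the limit of $\hat G$ at the critical level. Singular mixing distributions are also left open. Finally, the regimes are separated by slowly growing factors, and we make no claim about the sample sizes at which they become visible.

## Appendix A Likelihood bounds

Put $r_\beta(z)=(y-x^\top\beta)/\sigma$ and $\kappa(r)=e^{-r^2/2}$. A sequence is *negligible* if it is $O(\ell^{-B})$ for every fixed $B$. Inequalities are asserted for large $n$.

### A.1 Elementary facts

Changing variables in the intercept gives
$$\int\omega(\beta)\,\sigma^{-1}\varphi(r_\beta(z))\,\mathrm d\beta=\int\varphi(r)\,\mathcal R\omega(x,y-\sigma r)\,\mathrm dr. \tag{A.1}$$
In particular, for a probability density $\varphi$ and any ball $\mathrm B$ of radius $\rho$,
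$$\int_{\mathrm B}\sigma^{-1}\varphi(r_\beta(z))\,\mathrm d\beta\le C\rho^d. \tag{A.2}$$
If $\omega\ge0$ is Lipschitz and vanishes outside $K$, then $\mathcal R\omega$ is Lipschitz with bounded support on $\mathcal X\times\mathbb R$. Since $\omega\ge\omega(\beta)/2$ within distance $c\,\omega(\beta)$ of $\beta$,
$$\mathcal R\omega(x,x^\top\beta)\ge c\,\omega(\beta)^p\qquad(x\in\mathcal X). \tag{A.3}$$
The density $f_\sigma$ is a Gaussian smoothing of $f_0$ in $y$. Hence $\|f_\sigma-f_0\|_\infty\le C\sigma$ and $f_\sigma\le Ce^{-|y|}$, and
$$P_\sigma(f_\sigma<\tau)\le C(\tau+\sigma),\qquad P_\sigma\log^2f_\sigma\le C,\qquad L(G^*)=L^*+o_P(1). \tag{A.4}$$

For $v=(v_0,b)\ne0$ and $s>0$,
$$\mu(|x^\top v|\le s)\le Cs/\|v\|. \tag{A.5}$$
Indeed, if $\|b\|\ge c\|v\|$, this holds because $t^\top b/\|b\|$ has a uniformly bounded density. Otherwise $|x^\top v|\ge\|v\|/2$ on $\mathcal X$. Integrating first in $y$, we deduce
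$$\int\phi(r_\beta)\phi(r_{\beta'})\,\mathrm dz\le\frac{C\sigma^2}{\|\beta-\beta'\|},\qquad \int\mathbf 1\{|y-x^\top\beta|\vee|y-x^\top\beta'|\le\Delta\}\,\mathrm dz\le\frac{C\Delta^2}{\|\beta-\beta'\|\vee\Delta}. \tag{A.6}$$

### A.2 The fitted joint law and upper bounds

Define the probability measure
$$\hat\Pi(\mathrm dz,\mathrm d\beta)=\frac{\phi(r_\beta(z))}{\sigma f^{\hat G}(z)}\,\mathbb P_n(\mathrm dz)\,\hat G(\mathrm d\beta).$$
Its first marginal is $\mathbb P_n$. Differentiating $L((1-s)\hat G+s\delta_\beta)$ at $s=0$ gives $\mathbb P_n[\phi(r_\beta)/(\sigma f^{\hat G})]\le1$ on $K$. This function of $\beta$ has $\hat G$-integral one, so the second marginal of $\hat\Pi$ is $\hat G$.

For a positive weight $w(z,\beta)$, Jensen's inequality at each $z_i$ gives
$$\hat L+\hat\Pi\log w\le\frac1n\sum_{i=1}^n\log\frac{J_i}{\sqrt{2\pi}\,\sigma},\qquad J_i=\int w(z_i,\beta)\kappa(r_\beta(z_i))\,\mathrm d\hat G(\beta). \tag{A.7}$$
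For a given weight we write $S(\beta)=\sum_i w(z_i,\beta)\kappa(r_\beta(z_i))$.

Call a Lipschitz function $a$ on $\mathcal X\times K$ *admissible* if $\int e^{a(x,\beta)}\,\mathrm d\mu(x)\le1$ for all $\beta$.

**Lemma A.1.** *If $\hat\Pi a\le o_P(1)$ for every admissible $a$, then $\hat G$ is consistent.*

*Proof.* Taking $w=1/\kappa(r_\beta)$ in (A.7) and using $\hat L\ge L(G^*)$ gives
$$\hat\Pi(y-x^\top\beta)^2\le2\sigma^2\{\log(1/\sigma)+O_P(1)\}=o_P(1). \tag{A.8}$$
(This also proves the claim about the location model in Section 1.1.)

Let $Q_G$ be the law of $(x,x^\top\beta)$ under $\mu\otimes G$. For a bounded Lipschitz function $h$, set
$$b(x,\beta)=h(x,x^\top\beta)-\int h(x',x'^\top\beta)\,\mathrm d\mu(x').$$
By Hoeffding's lemma, $\pm sb-Cs^2$ is admissible for every $s>0$. Thus $|\hat\Pi b|\le Cs+o_P(1)$, and so $\hat\Pi b=o_P(1)$. By (A.8),
$$Q_{\hat G}h=\mathbb P_nh+o_P(1)=Q_{G^*}h+o_P(1).$$

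The map $G\mapsto Q_G$ is continuous on the compact set of probability measures on $K$. It is also injective, by the argument of Beran and Millar (1994): $Q_G$ determines the characteristic function of $G$ on $\{sx:s\in\mathbb R,\ x\in\mathcal X\}$, this set has positive Lebesgue measure, and the characteristic function is real analytic. The inverse map is therefore continuous, which proves the lemma. □

The next lemma gains a factor $n$ over a union bound, by discarding hyperplanes that are too few to cover the sample.

**Lemma A.2.** *Let $n^{-2}\le\sigma\le\ell^2/n$ and fix $A\ge1$. Let $w=w_n$ be a nonrandom weight with values in $[1/A,A]$ that is $A$-Lipschitz in $\beta$. Let $T=T_n\ge1$, and suppose that*
$$\frac{1}{n\sigma^p}\sup_{\beta\in K}\mathbb P\{S(\beta)>T\}$$
*is negligible. Then, w.h.p.,*
$$\hat L+\hat\Pi\log w\le\log\frac{T}{\sqrt{2\pi}\,\lambda}+\ell^{-10}.$$

*Proof.* Take a $\sigma\ell^{-20}$-net of $K$ with at most $C(\ell^{20}/\sigma)^p$ points. Call $\{z:|r_\beta(z)|\le\ell\}$ the *slab* of $\beta$. A slab contains at most $C\ell^3$ observations in expectation. By Chernoff's bound, w.h.p. no slab of a net point contains more than $\ell^4$.

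Call a net point *bad* if $S(\beta)>T$. By Markov's inequality, w.h.p. there are at most $n\ell^{-16}$ bad points. Let $I$ index the observations outside all their slabs, so that $|I^c|\le n\ell^{-12}$.

For $\beta\in K$, let $\beta'$ be a nearest net point. Observations outside the slab of $\beta'$ contribute at most $An\kappa(\ell-1)$ to $S(\beta)$, which is negligible. Observations indexed by $I$ inside that slab contribute nothing if $\beta'$ is bad, and at most $T+C\ell^{-16}$ otherwise. Hence $\sum_{i\in I}J_i\le T+C\ell^{-16}$. Since $J_i\le A$,
$$\frac1n\sum_{i=1}^n\log\frac{nJ_i}T\le\frac1n\sum_{i\in I}\Big(\frac{nJ_i}T-1\Big)+\frac{|I^c|}n\log(An)\le C\ell^{-11}.$$
Now apply (A.7). □

### A.3 Lower bounds

For every nonzero finite measure $\tilde G$ on $K$, possibly depending on the data,
$$\hat L\ge\mathbb P_n\log f^{\tilde G}-\log\tilde G(K). \tag{A.9}$$
We will construct $\tilde G$ by giving each $\beta$ a weight $W(\beta)$, the likelihood ratio for a sample with extra points near its hyperplane. Two lemmas control averages of these weights.

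**Lemma A.3.** *Let $W(\beta)\ge0$ be jointly measurable random variables with mean one, let $\nu$ be a probability measure, and let $\eta\in(0,1]$ and $\rho,M>0$. Suppose that*

1. *$\mathbb EW(\beta)W(\beta')\le1+\eta$ whenever $\|\beta-\beta'\|>\rho$;*
2. *$\mathbb E[W(\beta)\mathbf 1\{W(\beta)>M\}]\le\eta$ for all $\beta$;*
3. *every ball of radius $\rho$ has $\nu$-measure at most $\eta/M$.*

*Then $\mathbb E|\int W\,\mathrm d\nu-1|\le3\sqrt\eta$.*

*Proof.* Let $Y=\int W\mathbf 1\{W\le M\}\,\mathrm d\nu$. Then $\mathbb E|\int W\,\mathrm d\nu-Y|\le\eta$ and $\mathbb EY\ge1-\eta$. Splitting pairs at distance $\rho$ gives $\mathbb EY^2\le1+2\eta$. Thus $\mathbb E(Y-1)^2\le4\eta$. □

**Lemma A.4.** *Let $h_\beta\ge0$ satisfy $P_\sigma h_\beta=1$, and let $j=j(\beta)\in\{2,\dots,n\}$. Let $W(\beta)$ be the average of $\prod_{m\in J}h_\beta(z_m)$ over all $j$-subsets $J$ of $\{1,\dots,n\}$. Let $W_i(\beta)$ be the same average over the $(j-1)$-subsets that do not contain $i$. These variables have mean one, and*
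$$W(\beta)\ge\frac jn h_\beta(z_i)W_i(\beta),\qquad W(\beta)=\frac1n\sum_{i=1}^nh_\beta(z_i)W_i(\beta).$$
*With $\chi=P_\sigma(h_\beta h_{\beta'})$ and $j'=j(\beta')$,*
$$\mathbb EW(\beta)W(\beta')\le(1+\chi j'/n)^{j},\qquad \mathbb EW_i(\beta)W_i(\beta')\le(1+\chi j'/n)^{j-1}.$$

*Proof.* The subsets containing $i$ contribute exactly $(j/n)h_\beta(z_i)W_i(\beta)$ to $W(\beta)$, which gives the first display. For independent uniform subsets $J,J'$ of sizes $j,j'$, independence of the data gives $\mathbb EW(\beta)W(\beta')=\mathbb E\chi^{|J\cap J'|}$. Now use
$$\chi^{|J\cap J'|}\le\sum_{I\subseteq J}\chi^{|I|}\mathbf 1\{I\subseteq J'\},\qquad \mathbb P(I\subseteq J')\le(j'/n)^{|I|}.$$
The same argument applies to $W_i$, since $(j'-1)/(n-1)\le j'/n$. □

## Appendix B Loss of consistency

*Proof of Theorem 2.1.* Fix an admissible $a$ and $\tau,\epsilon>0$, and take $w=e^a/(f_0\vee\tau)$. The summands of $S(\beta)$ are bounded, and $\mathbb ES(\beta)\le(1+C\sigma/\tau)\sqrt{2\pi}\lambda$. Bernstein's inequality gives
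$$\mathbb P\{S(\beta)>(1+\epsilon)\sqrt{2\pi}\lambda\}\le e^{-c\lambda}.$$
The function $S$ is $Cn/\sigma$-Lipschitz, and a $\sigma/n$-net of $K$ has $n^{O(1)}$ points. Hence $\sup_KS\le(1+2\epsilon)\sqrt{2\pi}\lambda$ w.h.p. By (A.7) and concavity of the logarithm,
$$\hat L+\hat\Pi a\le P_0\log(f_0\vee\tau)+2\epsilon+o_P(1).$$
Let $\tau,\epsilon\to0$ and use $\hat L\ge L(G^*)=L^*+o_P(1)$. Taking $a=0$ gives the limit of $\hat L$, and Lemma A.1 gives consistency. □

*Proof of Theorem 2.2.* Let $\Lambda=\lim d\ell/\lambda\in(0,\infty)$ and $U=\{g>0\}$. Write $\mathbb E^*$ for expectation under $(x,\beta)\sim\mu\otimes G^*$. Inside $\mathbb E^*$, and inside integrals over $\mu$ with $\beta$ fixed, functions of $z$ are evaluated at $z=(x,x^\top\beta)$. Define
$$\Psi(u)=\int(e^{u\phi(r)}-1)\,\mathrm dr=\sum_{j\ge1}a_ju^j,\qquad\psi=\Psi',\qquad\Psi^*(H)=\sup_{u\ge0}\{uH-\Psi(u)\}.$$
Here $a_1=1$ and all $a_j>0$. On $[1,\infty)$ the function $\Psi^*$ is convex, continuous, strictly increasing and superlinear. It satisfies $\Psi^*(1)=0$ and $\Psi^*(\psi(u))=u\psi(u)-\Psi(u)$.

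Steps 1 and 2 study a deterministic problem with value $V$. Step 3 shows that $\hat L$ cannot be much larger than $V$ if $\hat G$ is near $G^*$. Step 4 shows that $\hat L$ exceeds $V$ by a constant.

**Step 1: a variational problem.** Let $\mathcal H$ consist of the measurable functions $H(x,\beta)\ge1$ with
$$\int f_0\Psi^*(H)\,\mathrm d\mu\le\Lambda\quad\text{for $G^*$-a.e. }\beta. \tag{B.1}$$
In $L^1(f_0\,\mathrm d\mu\,\mathrm dG^*)$ this set is convex, closed and uniformly integrable, hence weakly compact. With $F=\mathbb E^*[H\mid z]$, consider the concave functional
$$\mathbb E^*\log(f_0F)=\mathbb E^*[f_0H]-\mathbb E^*[f_0F-\log(f_0F)].$$
By Fatou's lemma it is upper semicontinuous in norm, and therefore weakly. Let $H$ be a maximizer and let $V$ be the maximum, which is finite. Choose $F$ with $1\le F<\infty$ everywhere and put $w^*=1/(f_0F)$. Then $P_0\log w^*=-V$.

For $\beta\in U$, (A.3) shows that $w^*$ is positive and bounded along the hyperplane of $\beta$. So there is a unique $\theta=\theta(\beta)\in(0,\infty)$, measurable in $\beta$, for which $H'=\psi(\theta w^*)$ satisfies (B.1) with equality. Young's inequality gives, for a.e. $\beta$,
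$$\int\frac HF\,\mathrm d\mu=\int f_0w^*H\,\mathrm d\mu\le\frac1\theta\Big\{\Lambda+\int f_0\Psi(\theta w^*)\,\mathrm d\mu\Big\}=\int\frac{H'}F\,\mathrm d\mu,$$
with equality only if $H=H'$ for $\mu$-a.e. $x$. On the other hand, differentiating the functional from $H$ towards $H'$, by monotone convergence, gives $\mathbb E^*[H'/F]\le1=\mathbb E^*[H/F]$. We may therefore take $H=\psi(\theta w^*)$, and
$$D(\beta):=\int\frac HF\,\mathrm d\mu=\frac1\theta\Big\{\Lambda+\int f_0\Psi(\theta w^*)\,\mathrm d\mu\Big\},\qquad G^*D=1. \tag{B.2}$$

**Step 2: $D$ is not almost everywhere constant.** Suppose that $D=1$ a.e. For each $\tau>0$,
$$0=\int_{\{\theta>\tau\}}(D-1)\,\mathrm dG^*=\mathbb E^*\big[\operatorname{Cov}(\mathbf 1\{\theta>\tau\},H\mid z)/F\big].$$
Given $z$, the variable $H$ is a strictly increasing function of $\theta$. The covariance is therefore nonnegative, and it vanishes only if the conditional probability of $\{\theta>\tau\}$ is $0$ or $1$. Taking all rational $\tau$ shows that $\theta$ is a.s. a function of $z$. In particular, $F=H$.

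For $\mu$-a.e. $x$, then, $\theta$ agrees a.e. on $U$ with a function of $x^\top\beta$. The distributional derivatives of $\arctan\theta$ on $U$ in directions orthogonal to $x$ thus vanish. Two nonparallel values of $x$ show that $\theta$ is a.e. constant on each component of $U$.

Let $\theta_0$ be one of these constants, and let $U_0$ be the union of the components on which it is taken. Put $g_1=g\mathbf 1_{U_0}$ and $f_1=\mathcal Rg_1$. Both are Lipschitz, since $g=0$ on $\partial U_0$. The conditional probability of $U_0$ given $z$ is $f_1/f_0$, and it equals $0$ or $1$. Hence $f_0=f_1$ a.s. on $\{\beta\in U_0\}$.

For $s>0$ define
$$\Xi(s)=1-\frac{\Psi(u)}{u\psi(u)},\qquad\text{where } u\psi(u)=1/s.$$
Since $F=H$, the quantity $u=\theta w^*$ satisfies $u\psi(u)=\theta/f_0$. Consequently $f_0\Psi^*(H)=\theta\,\Xi(f_0/\theta)$. Equality in (B.1) now says that
$$\Phi(\beta):=\int\Xi\big(f_1(x,x^\top\beta)/\theta_0\big)\,\mathrm d\mu(x)=\Lambda/\theta_0\quad\text{for a.e. }\beta\in U_0. \tag{B.3}$$

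Let $m\ge1$ and $v>0$ be the mean and variance of the distribution on $\{1,2,\dots\}$ with weights proportional to $a_ju^j$. Then $\Xi=1-1/m$ and $1/s=m\Psi$. The derivatives of $m$ and $\log\Psi$ with respect to $\log u$ are $v$ and $m$. Hence
$$s\,\Xi'(s)=-\frac{v}{m(v+m^2)}\in(-1,0).$$
So $\Theta(f)=\int_0^f(s/\theta_0)\,\Xi'(s/\theta_0)\,\mathrm ds$ is Lipschitz, and it is negative for $f>0$.

By (A.3), the integrand in (B.3) is locally Lipschitz on $U_0$, uniformly in $x$. We may therefore differentiate under the integral for a.e. $\beta$. The image of $g_1(\beta)\,\mathrm d\beta$ under $\beta\mapsto x^\top\beta$ has density $f_1(x,\cdot)$, so
$$0=\int_{U_0}g_1(\beta)\,\beta^\top\nabla\Phi(\beta)\,\mathrm d\beta=\int y\,\partial_y[\Theta(f_1)]\,\mathrm dz=-\int\Theta(f_1)\,\mathrm dz>0.$$
Fubini's theorem applies here because $|s\Xi'(s)|\le1$. This contradiction completes Step 2.

**Step 3: upper bound.** Fix $\epsilon>0$. We construct a positive Lipschitz function $\gamma$ on $K$ such that
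$$G^*\log\gamma\le\epsilon,\qquad \hat L\le V+\hat G\log\gamma+\epsilon\quad\text{w.h.p.} \tag{B.4}$$
For a function $v(z)\ge0$, consider the Orlicz-type norm
$$\Gamma_\beta(v)=\inf_{\vartheta>0}\frac1\vartheta\Big\{\Lambda+\int f_0\Psi(\vartheta v)\,\mathrm d\mu\Big\}.$$
It is monotone and positively homogeneous, and it is subadditive by convexity of $\Psi$. Also $\Gamma_\beta(1)\le C$, and $\Gamma_\beta(w^*)\le D(\beta)$ by (B.2).

Let $w_N$ be $w^*$ clipped to $[1/N,N]$. Since $w_N\le w^*+1/N$, we have $\int\Gamma_\beta(w_N)\,\mathrm dG^*\le1+C/N$. Moreover $P_0\log w_N\to-V$. Choose Lipschitz functions $v_j$ with values in $[1/N,N]$ that converge $P_0$-a.e. to $w_N$. Dominated convergence at each fixed $\vartheta$ gives $\limsup_j\Gamma_\beta(v_j)\le\Gamma_\beta(w_N)$ for a.e. $\beta$, and $\Gamma_\beta(v_j)\le CN$. Taking $N$ and then $j$ large, we obtain a Lipschitz $v$, bounded away from $0$ and $\infty$, with
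$$\int\Gamma_\beta(v)\,\mathrm dG^*<1+\epsilon,\qquad P_0\log v>-V-\epsilon.$$

Define $\gamma(\beta)$ by restricting the infimum in $\Gamma_\beta(v)$ to $\vartheta\in[1/M,M]$ and adding $1/M$. Then $\gamma$ is positive and Lipschitz. For large $M$ we have $G^*\gamma\le1+\epsilon$, and hence $G^*\log\gamma\le\epsilon$. Chernoff's bound with the minimizing $\vartheta$ gives, uniformly in $\beta\in K$,
$$\begin{aligned}\log\mathbb P\Big\{\sum_iv(z_i)\phi(r_\beta(z_i))>\lambda\gamma(\beta)\Big\}&\le-\vartheta\lambda\gamma(\beta)+nP_\sigma(e^{\vartheta v\phi(r_\beta)}-1)\\&=-\lambda\Big\{\vartheta\gamma(\beta)-\int f_0\Psi(\vartheta v)\,\mathrm d\mu+o(1)\Big\}\\&\le-\lambda\{\Lambda+M^{-2}+o(1)\}.\end{aligned}$$
The probability is thus at most $n^{-d-c}$, whereas $n\sigma^p\ge n^{-d}$. Lemma A.2 with $w=v(z)/\gamma(\beta)$ and $T=\sqrt{2\pi}\lambda$ gives (B.4).

**Step 4: lower bound.** By Step 2 there is a bounded function $b(\beta)$ with $G^*b=0$ and $G^*(bD)>0$. The latter number is the derivative at $s=0$ of $\mathbb E^*\log\mathbb E^*[(1+sb)H\mid z]$. Hence there is a function $q(\beta)$ with values in $[1/2,2]$ such that $G^*q=1$ and $\mathbb E^*\log(f_0\mathbb E^*[qH\mid z])>V$.

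For $\beta\in U$ put $u(x,\beta)=\min\{(1-1/N)\theta w^*,N\}$, and let $m_0=f_0\,\mathbb E^*[q\psi(u)\mid z]$. By monotone convergence we can fix $N$ so large that $V':=P_0\log m_0>V$. Since $u\psi(u)-\Psi(u)=\sum_j(j-1)a_ju^j$,
$$\int f_0\{u\psi(u)-\Psi(u)\}\,\mathrm d\mu\le(1-1/N)\Lambda\qquad(\beta\in U). \tag{B.5}$$
Define
$$h_\beta(z)=e^{u(x,\beta)\phi(r_\beta(z))},\qquad W(\beta)=\prod_{i=1}^n\frac{h_\beta(z_i)}{P_\sigma h_\beta},$$
and let $W_i(\beta)$ be this product without its $i$th factor.

We check the first two conditions of Lemma A.3 for $W$; the check for $W_i$ is identical. We have $0\le h_\beta-1\le C\phi(r_\beta)$ and $1\le P_\sigma h_\beta\le1+C\sigma$. By (A.6),
$$\mathbb EW(\beta)W(\beta')\le\{1+P_\sigma[(h_\beta-1)(h_{\beta'}-1)]\}^n\le\exp\{Cn\sigma^2/\|\beta-\beta'\|\}.$$
This is $1+O(1/\ell)$ at distances larger than $\rho=\ell^3/n$. Under the law of the sample tilted by $W(\beta)$, the variable $\log W(\beta)$ is a sum of independent terms. Its variance is $O(\lambda)$, and by (B.5) its mean is
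$$\lambda\Big[\int f_0\{u\psi(u)-\Psi(u)\}\,\mathrm d\mu+o(1)\Big]\le(1-1/N+o(1))\,d\ell.$$
Chebyshev's inequality gives the second condition with $M=n^{d(1-1/(2N))}$ and $\eta=O(1/\ell)$. Note that $M\rho^d\le n^{-c}$.

Let $\mathrm d\tilde G=Wq\,\mathrm dG^*$. Lemma A.3 gives $\tilde G(K)\to1$ in probability. Let $m_n(z)$ be the total mass of the measure
$$q(\beta)\,\frac{h_\beta(z)}{P_\sigma h_\beta}\,\frac{\phi(r_\beta(z))}\sigma\,\mathrm dG^*(\beta),$$
and let $\nu_z$ be its normalization. Then $f^{\tilde G}(z_i)=m_n(z_i)\bar W_i$, where $\bar W_i=\int W_i\,\mathrm d\nu_{z_i}$, and $f_\sigma/3\le m_n\le Cf_\sigma$. By (A.2), $\nu_z$ gives mass at most $C\rho^d/f_\sigma(z)$ to a ball of radius $\rho$. Applying Lemma A.3 conditionally on $z_1$, on the event $f_\sigma(z_1)\ge1/\ell$, shows that $\bar W_1\to1$ in probability.

By (A.1),
$$m_n(x,y)=(1+O(\sigma))\int\phi(r)\,k_r(x,y-\sigma r)\,\mathrm dr,\qquad k_r=f_0\,\mathbb E^*[qe^{u\phi(r)}\mid z].$$
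Since $m_0=\int\phi(r)k_r\,\mathrm dr$, continuity of translations in $L^1$ gives $m_n\to m_0$ in $L^1(\mathrm dz)$. As $\log(m_n/f_\sigma)$ is uniformly bounded, this and (A.4) imply $\mathbb P_n\log m_n=V'+o_P(1)$.

For fixed $\tau>0$ we have $f^{\tilde G+\tau G^*}(z_i)\ge m_n(z_i)(\bar W_i+\tau/C)$. The negative part of $\log(\bar W_1+\tau/C)$ is bounded and tends to zero in probability, hence in mean. So (A.9) gives $\hat L\ge V'-\log(1+\tau)-o_P(1)$, and $\tau$ is arbitrary.

Finally, take $\epsilon=(V'-V)/4$ in (B.4). Then $(\hat G-G^*)\log\gamma\ge\epsilon$ w.h.p. Since $\log\gamma$ is Lipschitz, the theorem follows. □

## Appendix C Recovery of consistency

*Proof of Theorem 3.1.* By (3.1), $u\sim\log(\ell/\lambda)$, so $u\to\infty$ and $u=o(\sqrt\ell)$. Put
$$k=\frac{d\ell}u=\lambda e^u\sqrt{\frac{2\pi}u},\qquad L_0=\log\frac k{\sqrt{2\pi}\,\lambda}=u-\frac12\log u.$$
Then $k\ge\sqrt\ell$ and $u=o(k)$. We will prove that, for every admissible $a$,
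$$u(\hat L-L_0)+\hat\Pi a\le1+L^*+o_P(1), \tag{C.1}$$
and that
$$u(\hat L-L_0)\ge1+L^*-o_P(1). \tag{C.2}$$
With $a=0$ these give (3.2). With general $a$ they give consistency, by Lemma A.1.

**Step 1: proof of (C.1).** Fix $\tau,\epsilon>0$. Let $v=a-\log(f_0\vee\tau)$, which is bounded, and let $w=1+v/u$. Evaluating functions of $z$ at $y=x^\top\beta+\sigma r$, we have
$$\log\mathbb Ee^{uS(\beta)}\le\lambda\iint f_\sigma\,\{e^{(u+v)\kappa(r)}-1\}\,\mathrm dr\,\mathrm d\mu.$$
The region $|r|>u^{-1/4}$ contributes at most $C\lambda u\,e^{u-\sqrt u/3}=o(k)$. On the remaining region, $f_\sigma e^{v\kappa(r)}\le(1+o(1))e^{a(x,\beta)}$. Laplace's method gives
$$\int_{|r|\le u^{-1/4}}e^{u\kappa(r)}\,\mathrm dr\sim e^u\sqrt{2\pi/u}.$$
Since $a$ is admissible, $\log\mathbb Ee^{uS(\beta)}\le(1+o(1))k$ uniformly in $\beta$. For $T=k\{1+(1+\epsilon)/u\}$, it follows that
$$\mathbb P\{S(\beta)>T\}\le n^{-d}e^{-\epsilon k/2}=n\sigma^p\cdot\lambda^{-p}e^{-\epsilon k/2}.$$
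The last factor is negligible, because $\lambda\ge e^{-2u}$ and $u=o(k)$. Lemma A.2 yields
$$u(\hat L-L_0)+\hat\Pi a\le1+\epsilon+P_0\log(f_0\vee\tau)+o_P(1).$$
Letting $\epsilon,\tau\to0$ proves (C.1).

**Step 2: the weights for (C.2).** Fix $\epsilon\in(0,1)$. Define
$$U_n=\{g\ge u^{-4}\},\qquad s(\beta)=-\int\log f_0(x,x^\top\beta)\,\mathrm d\mu(x).$$
Then $G^*(U_n^c)\le Cu^{-4}$ and $G^*s=-L^*$. By (A.3), uniformly over $\beta\in U_n$ and $|r_\beta(z)|\le1$,
$$cu^{-4p}\le f_0(x,x^\top\beta)\le C,\qquad f_\sigma(z)=(1+o(1))f_0(x,x^\top\beta). \tag{C.3}$$
Let $\varphi$ be the $N(0,1/u)$ density conditioned on $[-1,1]$. For $\beta\in U_n$, define $W$ and $W_i$ as in Lemma A.4 with
$$h_\beta(z)=\frac{\varphi(r_\beta(z))}{\sigma f_\sigma(z)},\qquad j(\beta)=\Big\lceil k\Big(1+\frac{3/2-s(\beta)-5\epsilon}u\Big)\Big\rceil.$$
By (C.3), $j/k=1+O(u^{-1}\log u)$ uniformly. Set
$$\rho=n^{-1}e^{\epsilon k/(2d)},\qquad M=n^de^{-\epsilon k},$$
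so that $M\rho^d$ is negligible. We verify the first two conditions of Lemma A.3 for $W$, with negligible $\eta$. The same calculations with $(n-1,j-1)$ in place of $(n,j)$ apply to $W_i$.

By (A.6) and (C.3), $P_\sigma(h_\beta h_{\beta'})\le Cu^{4p+1}/\|\beta-\beta'\|$. Since $k^2u^{4p+1}/(n\rho)$ is negligible, Lemma A.4 gives the first condition.

By symmetry, $\mathbb E[W(\beta)\mathbf 1\{W(\beta)>M\}]$ is the probability of $\{W(\beta)>M\}$ when $z_1,\dots,z_j$ are drawn from $h_\beta\,\mathrm dP_\sigma$ and the other observations from $P_\sigma$, all independently. We work under this law for the rest of Step 2. The inequality $\binom nm\le n^m/m!\le e^{\epsilon k}(n/(\epsilon k))^m$ gives
$$\begin{aligned}\mathbb E[W(\beta)\mid z_1,\dots,z_j]&=\binom nj^{-1}\sum_{I\subseteq\{1,\dots,j\}}\binom{n-j}{j-|I|}\prod_{i\in I}h_\beta(z_i)\\&\le\binom nj^{-1}e^{\epsilon k}\prod_{i\le j}\Big(h_\beta(z_i)+\frac n{\epsilon k}\Big).\end{aligned} \tag{C.4}$$
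For $i\le j$, we have $x_i\sim\mu$, and $r_i=r_\beta(z_i)$ has density $\varphi$. Since $\sqrt u/(\sqrt{2\pi}\sigma)=ne^u/k$,
$$\log h_\beta(z_i)=\log(n/k)+u-ur_i^2/2-\log f_0(x_i,x_i^\top\beta)+o(1).$$
This is at least $\log(n/k)+u/2-C$. Adding $n/(\epsilon k)$ in (C.4) therefore changes the logarithm of each factor by $o(1)$.

The variables $\log f_0(x_i,x_i^\top\beta)$ have mean $-s(\beta)$ and are bounded by $C\log u$ in absolute value. The variables $ur_i^2/2$ are nonnegative, with mean $1/2+o(1)$ and bounded second moment. Hoeffding's inequality for the former and the lower-tail Chernoff bound for the latter give
$$\sum_{i\le j}\{-ur_i^2/2-\log f_0(x_i,x_i^\top\beta)\}\le j\{s(\beta)-1/2\}+\epsilon k,$$
except with probability $2\exp(-c\epsilon^2k/\log^2u)$. By Markov's inequality, $W(\beta)$ exceeds $e^{\epsilon k}$ times its conditional mean with probability at most $e^{-\epsilon k}$. Stirling's formula gives $\log\binom nj=j\log(n/k)+j+o(k)$. Therefore, except with negligible probability,
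$$\log W(\beta)\le j\{u-3/2+s(\beta)\}+3\epsilon k+o(k)=ku-2\epsilon k+o(k)\le\log M.$$
The equality uses $u=o(k)$ to absorb the rounding of $j$. This proves the second condition.

**Step 3: proof of (C.2).** Let $\mathrm d\tilde G=W\mathbf 1_{U_n}\,\mathrm dG^*$. Lemma A.3, applied to $G^*$ conditioned on $U_n$, gives $\tilde G(K)\le1+o_P(1/u)$. Let $m(z)$ be the total mass of
$$\mathbf 1_{U_n}(\beta)\,\frac{j(\beta)}k\,h_\beta(z)\,\kappa(r_\beta(z))\,\mathrm dG^*(\beta),$$
and let $\nu_z$ be its normalization when $m(z)>0$. By Lemma A.4,
$$f^{\tilde G}(z_i)\ge e^{L_0}m(z_i)\bar W_i,\qquad\bar W_i=\int W_i\,\mathrm d\nu_{z_i}. \tag{C.5}$$
We have $\int\varphi\kappa=1-1/(2u)+O(u^{-2})$. Fubini's theorem and (A.1) give, respectively,
$$P_\sigma m=1+\frac{1+L^*-5\epsilon+o(1)}u,\qquad|m-1|f_\sigma\le C\Big(\frac{\log u}uf_\sigma+u^{-4}\Big).$$

Let $\mathcal E=\{f_\sigma\ge u^{-3}\}$. On $\mathcal E$ we have $|m-1|\le Cu^{-1}\log u$, so $\log m=m-1+o(1/u)$. Both $P_\sigma(\mathcal E^c)$ and $P_\sigma(m\mathbf 1_{\mathcal E^c})$ are $O(u^{-3})$, by (A.4) and because $m$ vanishes for $|y|>C$. The sampling error of $\mathbb P_n(\mathbf 1_{\mathcal E}\log m)$ is $O_P(n^{-1/2})$. Consequently,
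$$\mathbb P_n(\mathbf 1_{\mathcal E}\log m)=\frac{1+L^*-5\epsilon+o_P(1)}u. \tag{C.6}$$
For $z\in\mathcal E$, (A.2) bounds the $\nu_z$-mass of a ball of radius $\rho$ by $Cu^3\rho^d$. Lemma A.3, applied conditionally on $z_i$, shows that $\mathbb E[\mathbf 1_{\mathcal E}(z_i)|\bar W_i-1|]$ is negligible.

We apply (A.9) to $G'=\tilde G+u^{-2}G^*$, whose mass is at most $1+o_P(1/u)$. If $z_i\in\mathcal E$, then (C.5) gives
$$\log f^{G'}(z_i)-L_0\ge\log m(z_i)+\log(\bar W_i+e^{-2u})\ge\log m(z_i)-2u|\bar W_i-1|.$$
The last inequality follows from concavity of the logarithm when $\bar W_i\le1$, and is immediate otherwise. If $z_i\notin\mathcal E$, then
$$\log f^{G'}(z_i)-L_0\ge-2u-|\log f_\sigma(z_i)|.$$
By (A.4) and the Cauchy–Schwarz inequality, these last lower bounds contribute $O_P(u^{-3/2})$ to the average. Together with (C.6), this gives $u(\hat L-L_0)\ge1+L^*-5\epsilon-o_P(1)$. Since $\epsilon$ is arbitrary, (C.2) follows. □

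*Proof of Proposition 3.1.* Let $\pi_1,\dots,\pi_n\ge0$ be the weights of $\hat G$. Since $f_\sigma\le C$ and the square root is subadditive,
$$\int\sqrt{f_x^{\hat G}f_x^{G^*}}\,\mathrm dy\le C\sum_{j=1}^n\sqrt{\pi_j\sigma}\le C\sqrt{n\sigma}.\qquad\square$$

## Appendix D The second loss of consistency

*Proof of Theorem 3.2.*

**Step 1: the density.** Let $B=\max_{\mathcal X}\|x\|$. Fix $x_0\in\mathcal X$ and $\beta_0\perp x_0$ with $\|\beta_0\|=R/2$. For $\epsilon\le R/10$, let $g_1$ be a smooth density that is positive exactly on $\{\|\beta\|<\epsilon\}$. Let $g_2$ be a smooth density supported in $\{\|\beta-\beta_0\|\le\epsilon/2\}$. Put $f_1=\mathcal Rg_1$ and $f_2=\mathcal Rg_2$. By (A.5), we can fix $\epsilon$ so that $\int_{|y|\le4B\epsilon}f_2\,\mathrm dz\le1/10$. Set
$$g=(1-\eta)g_1+\eta g_2,$$
where $\eta\in(0,1/2]$ will be chosen last.

Choose Lipschitz functions $\xi(z)$ and $\zeta(\beta)$ with values in $[0,1]$ such that

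- $\xi=0$ for $|y|\le3B\epsilon$, and $\xi=1$ for $|y|\ge4B\epsilon$;
- $\zeta=0$ for $\|\beta\|\le\epsilon$, and $\zeta=1$ for $\|\beta\|\ge2\epsilon$.

Then $G^*\zeta=\eta$ and $P_0\xi\ge0.9\eta$. For large $n$ we also have $f_\sigma\le C\eta$ on $\{\xi>0\}$. Below, $c$ and $C$ do not depend on $\eta$, on $\alpha$, or on the constants $c_0$ and $C_1$ to be introduced. The required size of $n$ may depend on all of these.

**Step 2: the sample sizes.** For an integer $k>p$, define $\delta=\delta(n,k)$ by
$$(n/k)^{k-1}(\delta\sigma)^{k-p}=1,\quad\text{that is,}\quad\log\delta=\ell^\alpha-\frac{d\ell}{k-p}+\frac{k-1}{k-p}\log k. \tag{D.1}$$
Let $n_k$ be the least $n\ge3$ with $\delta\le1/k$. We work along $n=n_k$ as $k\to\infty$.

By (D.1), $k<p+d\ell^{1-\alpha}$, so $n\to\infty$. Passing from $n-1$ to $n$ lowers $\log\delta$ by $O(1/n)$ at most. Hence $k\delta\to1$, and (D.1) then gives $k\sim d\ell^{1-\alpha}$. In particular, $e^{-k}$ is negligible and $\delta\ge1/\ell$. Since $\alpha>1/2$, we also have $k\log\ell=o(\ell^\alpha)$. Finally,
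$$(\lambda\delta/k)^k=(n/k)(\delta\sigma)^p\le n\sigma^p. \tag{D.2}$$
Put $L_0=\log\{k/(\sqrt{2\pi}\lambda)\}$.

**Step 3: upper bound.** Let
$$A=c_0\eta^{-3/2},\qquad v(z,\beta)=A\{\xi(z)-\tfrac34\zeta(\beta)\},\qquad w=1+\delta^2v,\qquad T=k+1/n.$$
Observations outside the slab $\{|r_\beta|\le\ell\}$ contribute at most $1/n$ to $S(\beta)$. By (D.2), the probability that this slab contains more than $k$ observations is at most
$$(C\lambda\ell/k)^{k+1}\le n\sigma^p\cdot\lambda\,(C\ell/\delta)^{k+1}.$$
The factor multiplying $n\sigma^p$ is negligible, because $\lambda=e^{-\ell^\alpha}$.

Suppose the slab contains at most $k$ observations and $S(\beta)>T$. Since $(k-1)(1+A\delta^2)<k$, it contains exactly $k$. Write $r_i,v_i,w_i$ for the values of $r_\beta,v,w$ at these observations. Then
$$\sum w_i\{1-\kappa(r_i)\}<\delta^2\sum v_i\le Ak\delta^2=o(1).$$
Thus $\sum v_i>0$ and $\sum r_i^2\le3Ak\delta^2$.

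If $\|\beta\|\le2\epsilon$, this is impossible, because $\xi$ vanishes on the slab. Otherwise $\zeta(\beta)=1$, so more than $3k/4$ of the $k$ observations lie in $\{\xi>0\}$. A ball of radius $\sqrt{3Ak}\,\delta$ in $\mathbb R^k$ has volume at most $(C\sqrt A\delta)^k$. By (D.2), the probability of the event is at most
$$\binom nk2^k(C\sigma)^k\eta^{3k/4}(C\sqrt A\delta)^k\le(C\sqrt{c_0})^k\,n\sigma^p.$$
Fix $c_0$ so that $C\sqrt{c_0}\le1/e$. Lemma A.2 then gives, w.h.p.,
$$\hat L+\delta^2\hat\Pi v\le L_0+o(\delta^2). \tag{D.3}$$

**Step 4: lower bound.** Consider the open set
$$O=\Big\{\beta:\|\beta\|<R,\ \int f_1(x,x^\top\beta)\,\mathrm d\mu(x)>0\Big\}.$$
We have $f_1(x,x^\top\beta)>0$ exactly when $|x^\top\beta|<\epsilon\|x\|$. For $\beta\in\operatorname{supp}g_1$ this holds for $\mu$-a.e. $x$. For $\beta\in\operatorname{supp}g_2$ it holds near $x_0$. So $O$ contains both supports. Fix a Lipschitz function $\omega$ with values in $[0,1]$, compactly supported in $O$ and equal to one on both supports.

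Let $\Delta=C_1\delta\sigma$, and put
$$\iota_\beta(z)=\frac{\mathbf 1\{|y-x^\top\beta|\le\Delta\}}{2\Delta},\qquad\bar\omega(z)=\int\iota_\beta(z)\,\omega(\beta)\,\mathrm d\beta.$$
Then $\bar\omega\to\mathcal R\omega$ uniformly. By (A.3), for small $c_1>0$ the set $\mathcal E=\{\bar\omega\ge c_1\}$ contains every $z$ with $|y-x^\top\beta|\le c_1$ for some $\beta\in\operatorname{supp}g$. In particular it contains $\{f_1>0\}$, and w.h.p. it contains all the observations.

For $\beta\in\operatorname{supp}\omega$, define
$$N(\beta)=P_\sigma(\mathbf 1_{\mathcal E}\,\iota_\beta/\bar\omega),\qquad h_\beta=\frac{\mathbf 1_{\mathcal E}\,\iota_\beta}{\bar\omega\,N(\beta)}.$$
Since $\bar\omega\le C$ and $f_\sigma\mathbf 1_{\mathcal E}\ge f_1/2-C\sigma$, compactness of $\operatorname{supp}\omega\subset O$ gives $N\ge c$. Therefore $h_\beta\le C\iota_\beta$, and by (A.6),
$$\chi(\beta,\beta')=P_\sigma(h_\beta h_{\beta'})\le C/(\|\beta-\beta'\|\vee\Delta).$$

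Define $W$ and $W_i$ as in Lemma A.4 with $j\equiv k$, and let $\mathrm d\tilde G=W\omega N\,\mathrm d\beta$. For $z\in\mathcal E$, the measure $\mathrm d\nu_z=h_\beta(z)\omega(\beta)N(\beta)\,\mathrm d\beta$ is a probability measure. By (A.2), it gives mass at most $C\rho^d$ to every ball of radius $\rho$. Put $\bar W_i=\int W_i\,\mathrm d\nu_{z_i}$. When all observations lie in $\mathcal E$, Lemma A.4 gives
$$\tilde G(K)=\frac1n\sum_i\bar W_i,\qquad f^{\tilde G}(z_i)\ge e^{L_0}\kappa(C_1\delta)\,\bar W_i. \tag{D.4}$$

Summing over $O(\ell)$ dyadic shells shows that $\iint\chi^m\,\mathrm d\nu_z\,\mathrm d\nu_z\le C^m\ell\,\Delta^{-(m-d)_+}$ for $m\ge1$, where we take $C\ge1$. By Lemma A.4, for $z_i\in\mathcal E$,
$$\mathbb E[(\bar W_i-1)^2\mid z_i]\le\ell\sum_{m=1}^{k-1}\binom{k-1}m\Big(\frac{Ck}n\Big)^m\Delta^{-(m-d)_+}.$$
The terms with $m\le d$ contribute $O(\ell k^2/n)$. Since $k/(n\Delta)\ge1$, the other terms contribute at most
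$$\ell\,2^k(Ck/n)^{k-1}\Delta^{p-k}\le\ell\,(2C)^kC_1^{p-k},$$
by (D.1). Fix $C_1=2eC$. The conditional variance is then negligible.

Apply (A.9) to $\tilde G+\ell^{-3}G^*$. When $\bar W_i\ge1/2$, use (D.4) and $\log\bar W_i\ge-2|\bar W_i-1|$. Otherwise, the log-density at $z_i$ is at least $L_0-\ell-|\log f_\sigma(z_i)|$. The event $\{z_i\in\mathcal E,\ \bar W_i<1/2\}$ has negligible probability, so by (A.4) and Cauchy–Schwarz the expected loss from it is negligible. Since $\ell^{-3}=o(\delta^2)$,
$$\hat L\ge L_0-C_1^2\delta^2/2-o_P(\delta^2). \tag{D.5}$$

**Step 5: conclusion.** By (D.3) and (D.5), $\hat\Pi v\le C_1^2$ w.h.p. The marginals of $\hat\Pi$ are $\mathbb P_n$ and $\hat G$, so
$$0.9\eta-\tfrac34\,\hat G\zeta\le(C_1^2/c_0)\,\eta^{3/2}+o_P(1).$$
The constants $c_0$ and $C_1$ do not depend on $\eta$ or $\alpha$. For a sufficiently small fixed $\eta$, it follows that $\hat G\zeta\ge1.1\eta$ w.h.p. along $n_k$, whereas $G^*\zeta=\eta$. Since $\zeta$ is Lipschitz, the theorem follows. □
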